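# Optimal control of linear SDEs in dimension $n$ can require $n-1$ additional Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson and Djehiche stated an existence theorem for optimal relaxed controls of one-dimensional linear SDEs. We show that it extends to no higher dimension, and we measure the failure exactly. For every $n\ge2$ we construct a linear SDE in $\mathbb R^n$, with constant coefficients and one driving Brownian motion, and smooth bounded nonconvex costs, for which no optimal relaxed control exists even in the weak formulation. The infimum is attained once the orthogonal noise created by rapid switching is admitted, and every optimizer needs $n-1$ additional Brownian motions. Conversely, $n-1$ suffice in the weak formulation whenever some control is admissible, the action space is compact, the costs are continuous and bounded below, and the coefficients are adapted to the driving Brownian motion, continuous in state and action, and of linear growth.

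**Keywords.** Stochastic control, relaxed control, nonexistence, orthogonal martingale, bond portfolio.

**AMS subject classification.** 93E20, 60H10, 49J45, 91G10.

## 1 Introduction

Our aim is to determine how much noise, beyond the Brownian motion driving the state, is needed to attain the infimum in a problem with controlled volatility. The question comes from the bond portfolio problem of Andersson and Djehiche [1]. There a portfolio is a probability measure $\mu_t$ on the maturities, and wealth solves a linear equation

$$dx_t=\int_U b(t,x_t,u)\,\mu_t(du)\,dt+\int_U\sigma(t,x_t,u)\,\mu_t(du)\,dB_t. \tag{1.1}$$

Theorem 3.1 of [1] asserts that an optimal $\mu$ exists when $x$ is scalar. An investor with several funds, or with one fund and a second quantity to monitor, needs this theorem in $\mathbb R^n$.

The classical relaxation averages $\sigma\sigma^\top$ rather than $\sigma$; see El Karoui, Nguyen and Jeanblanc-Picqué [7], Haussmann and Lepeltier [9], and El Karoui and Méléard [6]. It yields an optimizer, but adds to (1.1) a martingale orthogonal to $B$. Kotlov [12, Theorem 3.5] represents such limits of controlled states with $n$ additional Brownian motions. The additional noise is usually removed by a convexity assumption, or by uniform ellipticity in Markovian problems (Krylov [13]). Bahlali, Mezerdi and Mezerdi [2] showed that (1.1) is not continuous in $\mu$, and noted that compactness therefore gives no existence proof for it. In the nonexistence example of Wang and Zhang [17], only the strong formulation lacks an optimizer.

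We prove two theorems. Theorem 3.1 is a lower bound: for a linear system with one driving Brownian motion, every optimizer can be forced to use $n-1$ additional ones. The familiar way to force switching is to constrain the drift, but a count based on Carathéodory's theorem suggests that this gives only $n/2$ with one driving noise. Instead we use a single coordinate as a memory, which records tests of the volatility at infinitely many time scales. The test statistic is the realized Laplace transform of Todorov and Tauchen [16], and the interplay of the scales resembles Yablo's paradox [18].

Theorem 4.1 is the matching upper bound, and needs no convexity or ellipticity. Its proof uses the Baire category method of Cellina [4], in the form found in De Lellis and Székelyhidi [5]. It also uses a mimicking construction in the spirit of Gyöngy [8], Brunick and Shreve [3], and Lacker, Shkolnikov and Zhang [14].

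For $n=1$ the upper bound gives the existence statement of [1]. A new proof is needed there. The argument in [1] treats $\int\sigma^{(k)}dB^{(k)}-\int\sigma^{(k)}dB$ as small when $B^{(k)}\to B$, which is not justified for oscillating integrands.

Section 2 defines the classes of controls. Sections 3 and 4 give the lower and upper bounds, and Section 5 returns to bond portfolios. The proofs are in Section 6.

## 2 Formulation of the problem

Let $A$ be a compact metric space of actions, $B$ a $d$-dimensional Brownian motion on $[0,T]$, and $x_0\in\mathbb R^n$. The functions $b,\sigma,h$ of $(t,\omega,x,a)$ take values in $\mathbb R^n,\mathbb R^{n\times d},\mathbb R$, and $g(\omega,x)$ is real. Here $\omega$ is the path of $B$, and is usually suppressed. We write $f(\mu)=\mu(f)=\int f\,d\mu$. The assumptions are as follows.

- **(H.1)** The functions $b,\sigma,h$ are progressively measurable in $(t,\omega)$ and continuous in $(x,a)$. The function $g$ is measurable, and continuous in $x$. Both $h$ and $g$ are bounded below.
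- **(H.2)** $|b|+|\sigma|\le\kappa_t(\omega)(1+|x|)$, where $\kappa\ge1$ is progressive and $\int_0^T\kappa_t^4dt<\infty$ a.s.

**Definition 2.1.** An *extended control* consists of a filtered probability space, an $\mathcal F_t$-Brownian motion $B$, a progressive $\mathcal P(A)$-valued process $\mu$, and a continuous adapted process

$$x_t=x_0+\int_0^tb(s,x_s,\mu_s)\,ds+\int_0^t\sigma(s,x_s,\mu_s)\,dB_s+N_t .$$

Here $N$ is a continuous local martingale with $\langle N,B\rangle=0$ and $d\langle N\rangle_t=\Gamma_t\,dt$, where

$$\Gamma_t=(\sigma\sigma^\top)(t,x_t,\mu_t)-\sigma(t,x_t,\mu_t)\sigma(t,x_t,\mu_t)^\top .$$

Its cost is $J=\mathbb E\big(\int_0^Th(t,x_t,\mu_t)\,dt+g(x_T)\big)$. The control is *strict* if $\mu_t$ is a Dirac mass, in which case $N=0$.

Extended controls are the classical relaxation. On an extension of the space, $N$ is an integral against an $r$-dimensional Brownian motion independent of $B$ exactly when $\operatorname{rank}\Gamma_t\le r$ a.e.

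We reserve the term *relaxed control* for (1.1). Thus a relaxed control on $U$ is a strict control for $A=\mathcal P(U)$, with $b,\sigma,h$ extended by integration. In every class, the probability space is part of the control.

## 3 A lower bound on the additional noise

Fix $n\ge2$ and $\varepsilon\in(0,1)$. Put $m=n-1$, $T=1$, $V=\{0,e_1,\dots,e_m\}\subset\mathbb R^m$ and $U=V\times[-1,1]$. Under the action $(v,w)\in U$, the state $(x,y)\in\mathbb R^m\times\mathbb R$ solves

$$dx^i_t=x^i_tv^i_t\,dB_t,\quad x_0^i=1,\qquad dy_t=w_t\,dt,\quad y_0=0, \tag{3.1}$$

where $B$ is scalar. Write $\xi^i=\log x^i$.

The cost will enforce the following rules. In the first half of each interval of a Cantor construction, $y$ records samples of $\xi$. If they indicate that the $n$ elements of $V$ were not used equally, then a fixed schedule is imposed on the second half, and all finer tests there are cancelled.

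### 3.1 Intervals and records

For $k\ge0$ let $\eta_k=\varepsilon2^{-k-2}$, and choose integers $p_k\ge25m^2\eta_k^{-4}$. The only interval of level $0$ is $[0,1]$. An interval $I$ of level $k$ is cut, with $p=p_k$, into consecutive closed intervals

$$H_0,\ I_1,\ H_1,\ I_2,\ \dots,\ I_{2p},\ H_{2p}.$$

The *gaps* $H_j$ have equal lengths, with sum $\eta_k|I|$. The *children* $I_j$ have equal lengths and belong to level $k+1$. Let $I^+$ be the closed interval between $H_p$ and $H_{2p}$.

Let $F$ be the set of times that lie in an interval of every level. For $I$ of level $k$,

$$\ell_k:=|F\cap I|=|I|\prod_{l\ge k}(1-\eta_l).$$

Hence $|F|\ge1-\varepsilon/2$ and $\ell_k=2p_k\ell_{k+1}$. The ratio $|I|/\ell_k$ is at most $2$ and tends to $1$.

The *schedule* on $I^+$ uses $e_1,\dots,e_m$ in turn, each for a time $\ell_k/(2n)=|F\cap I^+|/n$, and then uses $0$.

Let $\mathcal Q_k$ be a finite $\eta_k$-net of $(\mathbb R/2\pi\mathbb Z)^m$ in the maximum metric, with a numbering $\iota:\mathcal Q_k\to\{0,\dots,r_k-1\}$. A word $q=(q_0,\dots,q_p)\in\mathcal Q_k^{p+1}$ is an *alarm* if

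$$\Big|\frac1p\sum_{j=1}^p\cos(q_j^i-q^i_{j-1})-e^{-1/(2n)}\Big|>3\eta_k\quad\text{for some }i\le m.$$

A gap or child of $I$ is *suspended* by $q$ if $q$ is an alarm and that gap or child lies in $I^+$.

Choose $c_k>0$ no larger than the length of a gap of a level-$k$ interval, with $3c_{k+1}\le c_kr_k^{-p_k-1}$. Let $\varphi_j$ rise linearly from $0$ to $1$ across $H_j$, and let $\psi$ fall linearly from $1$ to $0$ across $H_{2p}$. Both are continuous, and constant on either side of that gap. The word $q$ is recorded by the *track*

$$f_q(t)=c_k\,\psi(t)\sum_{j=0}^pr_k^{-j-1}\iota(q_j)\varphi_j(t),\qquad t\in I.$$

Tracks are $1$-Lipschitz, take values in $[0,c_k]$ and vanish at both ends of $I$. They are constant on each child and on $I^+$.

### 3.2 The cost functional

We define closed sets $C_I\subset I\times\mathbb R^m\times[0,2c_k]\times V$ recursively. A point $(t,\xi,y,v)$ belongs to $C_I$ if, for some word $q$, one of the following holds.

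1. The time $t$ lies in a gap $H_j$ not suspended by $q$, $y=f_q(t)$ and $v=0$. If $j\le p$, then also $\xi/\sqrt{\ell_{k+1}}$ is within $\eta_k$ of $q_j$ modulo $2\pi$.
2. The time $t$ lies in a child $I_j$ not suspended by $q$, and $(t,\xi,y-f_q(t),v)\in C_{I_j}$.
3. The word $q$ is an alarm, $t\in I^+$, $y=f_q(t)$, and $(t,v)$ lies in the closure of the graph of the schedule.

To solve this recursion, start from the full products $I\times\mathbb R^m\times[0,2c_k]\times V$ and apply the rules repeatedly, for all $I$ at once. Since $c_k+2c_{k+1}\le2c_k$, we obtain decreasing closed sets. Their intersections satisfy the recursion, because finite unions commute with decreasing intersections.

Let $C$ be the closure of $\{(t,e^\xi,y,v):(t,\xi,y,v)\in C_{[0,1]}\}$ in $\mathbb R^{2m+2}$. Write $C_b^\infty$ for the smooth functions that are bounded together with each derivative. Choose $h_0\ge0$ in $C_b^\infty$ with zero set $C$. A sum of bump functions on balls exhausting the complement, with rapidly decreasing weights, will do.

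Choose $\phi,\chi\in C_b^\infty(\mathbb R)$ with $\phi(s)=s/(1+s)$ and $\chi(s)=s^2/(1+s)^3$ for $s\ge0$, and set

$$h=h_0(t,x,y,v)+\sum_{i=1}^mv^i\chi(x^i),\qquad g=\sum_{i=1}^m\phi(x^i). \tag{3.2}$$

### 3.3 The optimal controls

**Lemma 3.1.** *There are strict $U$-valued controls, adapted to $B$, for which $\mathbb E\int_0^1h_0\,dt$ is arbitrarily small.*

Let $\xi,y$ be continuous paths and let $\mu_t\in\mathcal P(V)$. We say that $(\xi,y,\mu)$ *follows* $C_I$ if $(t,\xi_t,y_t,v)\in C_I$ for $dt\,\mu_t(dv)$-a.e. $(t,v)\in I\times V$. For $I$ of level $k$ put

$$S_I^i=\frac1{p_k}\sum_{j=1}^{p_k}\cos\frac{\xi^i_{\max I_j}-\xi^i_{\min I_j}}{\sqrt{\ell_{k+1}}}.$$

**Lemma 3.2.** *If $(\xi,y,\mu)$ follows $C_I$, then $y_{\min I^+}$ determines a word $q$ with these properties.*

*(i) On unsuspended gaps, $\mu_t=\delta_0$ a.e. On each unsuspended child $I_j$, the triple $(\xi,y-f_q,\mu)$ follows $C_{I_j}$.*

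*(ii) If $q$ is an alarm, then $\mu$ obeys the schedule a.e. on $I^+$, and $\max_i|S_I^i-e^{-1/(2n)}|>\eta_k$.*

*(iii) If $q$ is not an alarm, then $\max_i|S_I^i-e^{-1/(2n)}|\le5\eta_k$.*

**Lemma 3.3.** *Suppose $\xi^i=M^i-\frac12\langle M^i\rangle$, where $M^i$ is a continuous martingale with $d\langle M^i\rangle_t=\mu^i_t\,dt$ and $0\le\mu^i\le1$. For $I$ of level $k$ let $a_j=\ell_{k+1}^{-1}\int_{I_j}\mu^i_t\,dt$. There is a random variable $R^i_I\ge0$ with $\mathbb ER_I^i\le\eta_k^2/m$ such that, simultaneously for all $\alpha\in[0,1]$,*

$$|S_I^i-e^{-\alpha/2}|\le R_I^i+\frac2{p_k}\sum_{j=1}^{p_k}|a_j-\alpha|.$$

These lemmas lead to the first main result.

**Theorem 3.1.** *Consider (3.1)–(3.2), with $A=U$ or $A=\mathcal P(U)$. The infima over strict, relaxed and extended controls all equal $m/2$. An optimal extended control exists, and every optimal extended control satisfies*

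$$\mathbb E\int_0^1\mathbf 1\{\operatorname{rank}\Gamma_t=n-1\}\,dt\ \ge\ 1-\varepsilon .$$

*In particular, no strict or relaxed control is optimal, and no optimizer can be realized with fewer than $n-1$ additional Brownian motions.*

Adding zero columns to $\sigma$ gives the same conclusion for every $d\ge1$.

## 4 Existence of an optimal control with $n-1$ additional noises

It is convenient to treat drift and volatility as part of the action. Let $Z=\mathbb R^n\times\mathbb R^{n\times d}\times A$, with coordinates $z=(\beta,\varsigma,a)$. Put $R_2=|\beta|+|\varsigma|^2$ and $R_4=|\beta|+|\varsigma|^4$. For $\pi\in\mathcal P(Z)$ with $\pi(R_2)<\infty$, let $\Gamma(\pi)=\pi(\varsigma\varsigma^\top)-\varsigma(\pi)\varsigma(\pi)^\top$.

A *system* is a triple $(B,X,\lambda)$, where $\lambda$ is progressive and $\mathcal P(Z)$-valued, $\int_0^T\lambda_t(R_2)\,dt<\infty$, and

$$dX_t=\beta(\lambda_t)\,dt+\varsigma(\lambda_t)\,dB_t+\Gamma(\lambda_t)^{1/2}dW_t. \tag{4.1}$$

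Here $X_0$ is a fixed point, and $(B,W)$ is a Brownian motion of the filtration, possibly on an extension. Equivalently, $X$ has drift $\beta(\lambda)$, $d\langle X\rangle=\lambda(\varsigma\varsigma^\top)\,dt$ and $d\langle X,B\rangle=\varsigma(\lambda)\,dt$.

Laws of systems refer to uniform convergence of $(B,X)$ and weak convergence of $\lambda_t(dz)\,dt$. The *occupation measure* of a system is

$$f\mapsto\mathbb E\int_0^T\!\!\int_Zf(t,B,X_t,z)\,\lambda_t(dz)\,dt,$$

where $B$ stands for the whole path. It depends continuously on the law.

**Lemma 4.1.** *Suppose that $\int_0^T\lambda_t(R_2\mathbf 1_{R_2>L})\,dt\to0$ in probability as $L\to\infty$, uniformly over a family of systems. Then their laws are tight, and every limit is the law of a system.*

Let $G_t$ denote the law $N(0,tI)$ on $\mathbb R^n$ and its density. Let $\|\rho-\rho'\|=\sup_E|\rho(E)-\rho'(E)|$. The next estimate is uniform in the number of time steps.

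**Lemma 4.2.** *Let $(B,W)$ be an $\mathcal F_t$-Brownian motion, and let $dY=b\,dt+\sigma\,dB+\gamma\,dW$ on $[0,1]$ with $Y_0=0$. Assume that $b,\sigma,\gamma$ are bounded, adapted and constant on each $[k/p,(k+1)/p)$. Let $\rho_t$ be the law of $Y_t$ given $\mathcal G_t=\mathcal F_0\vee\mathcal F_t^B$. For every $\eta>0$ there is $K_\eta$, depending only on $\eta,n,d$, such that*

$$\frac1p\sum_{k=1}^p\mathbb E\|\rho_{k/p}-G_{k/p}\|\le\eta+K_\eta\,\mathbb E\int_0^1\big(|b|+|\sigma|^4+|\gamma-I|^4\big)\,dt .$$

Thus, where $\Gamma$ is invertible, a small change of action can hardly be detected from $B$ and the current state. This lets us perturb a system without changing its occupation measure.

**Proposition 4.1.** *For every system with $\mathbb E\int_0^T\lambda_t(R_4)\,dt<\infty$, there is a system $(B',X',\lambda')$ with the same initial point and occupation measure such that $\det\Gamma(\lambda'_t)=0$ a.e.*

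**Theorem 4.1.** *Assume (H.1)–(H.2). For every extended control there is another with the same cost, the same law of $(B,x_t)$ for each $t$, and $\operatorname{rank}\Gamma_t\le n-1$ a.e. If at least one extended control exists, then there is an optimal one with $\operatorname{rank}\Gamma_t\le n-1$ a.e.*

For linear equations the last hypothesis is automatic, since a constant action gives a strong solution.

**Corollary 4.1.** *Let $n=1$, assume (H.1)–(H.2), and suppose that an extended control exists. If the set*

$$\{(b(t,\omega,x,a),c):\ a\in A,\ \sigma(t,\omega,x,a)=s,\ c\ge h(t,\omega,x,a)\} \tag{4.2}$$

*is convex for all $(t,\omega,x,s)$, then some strict control is optimal among extended controls. Taking $A=\mathcal P(U)$ gives an optimal relaxed control.*

## 5 Optimal bond portfolios

In the market of [1], maturities lie in a compact interval $U$, and wealth satisfies

$$dx_t=x_t\big(r^0_t-v_t(\mu_t)\Theta_t\big)\,dt+x_tv_t(\mu_t)\,dB_t .$$

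Suppose that the short rate $r^0$, the market price of risk $\Theta$ and the bond volatility $v_t(u)$ are continuous and adapted to $B$, and that the costs satisfy (H.1).

The drift is a function of the volatility, so each set (4.2) is empty or a half-line. Corollary 4.1 therefore gives an optimal portfolio with values in any prescribed nonempty closed set $A\subset\mathcal P(U)$. An example is the nonconvex set of portfolios of at most $k$ bonds. The boundedness and moment conditions (A.2)–(A.4) of [1] are not needed.

By contrast, take the one-factor Ho–Lee model $v_t(u)=-u$ with $\Theta=0$. Up to the sign of $B$, equation (3.1) describes the discounted values of $n-1$ funds and one account with a bounded deposit rate. So the lower bound already holds in this model. For $n=2$, nonexistence also occurs with an elementary cost.

**Example 5.1.** Let $v_t(u)=-u$, $U=[0,2]$ and $\Theta=1$. Write $\bar u_t=\int u\,\mu_t(du)$. Let $R$ be wealth divided by that of the benchmark $\bar u\equiv1$, with $R_0=1$. Let $y$ be the accumulated excess duration. Then

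$$dR_t=-R_t(\bar u_t-1)\,dB_t,\qquad dy_t=(\bar u_t-1)\,dt,\qquad y_0=0 .$$

A manager earns the convex fee $R_T^2/(1+R_T)$ and pays $\int_0^Ty_t^2\,dt$. Since $\mathbb ER_T=1$, the manager minimizes $\mathbb E\big(\phi(R_T)+\int_0^Ty_t^2\,dt\big)$.

Now $R_T$ is a driftless geometric Brownian motion evaluated at the stopping time $\int_0^T(\bar u_t-1)^2dt\le T$. Since $\phi$ is strictly concave, $\mathbb E\phi(R_T)$ is minimal exactly when $|\bar u_t-1|=1$ a.e. Rapid alternation between maturities $0$ and $2$ achieves this and makes $y$ uniformly small. An optimal portfolio would therefore have both $|\bar u_t-1|=1$ and $y\equiv0$, which is impossible.

## 6 Proofs and technical results

The letter $K$ denotes constants whose value may change. Auxiliary notation is local to each proof.

**Proof of Lemma 3.1.** Fix $L\ge1$ and run the following procedure on $[0,1]$.

On an interval of level $k<L$, use $v=0$ in the unsuspended gaps. At the start of $H_j$, for $j\le p_k$, choose $q_j$ nearest to $\xi/\sqrt{\ell_{k+1}}$. The process $\xi$ then stays constant across that gap. In the gaps use $w=f_q'$, which depends only on letters already chosen. Run the procedure on each unsuspended child. After an alarm, use the schedule and $w=0$ on $I^+$. On an interval of level $L$, use $v=w=0$.

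This defines a piecewise constant control adapted to $B$. Outside the level-$L$ intervals reached by the procedure, $(t,\xi_t,y_t,v_t)\in C_{[0,1]}$ for a.e. $t$.

Let $t$ lie in such an interval $I$. Rule 1 gives $(\min I,\xi_t,0,0)\in C_I$. The tracks of the ancestors of $I$ are constant on $I$, so rule 2 gives $(\min I,\xi_t,y_t,0)\in C_{[0,1]}$. Hence $h_0\le2^{-L}\|\partial_th_0\|_\infty$ a.e. along the trajectory. ∎

**Proof of Lemma 3.2.** Since $V$ is finite, the projection of $C_I$ on $(t,\xi,y)$ is closed. It therefore contains $(t,\xi_t,y_t)$ for every $t\in I$.

In the interior of $H_j$, for $j\le p$, only rule 1 applies. Tracks with different prefixes $(q_0,\dots,q_j)$ are disjoint there, because $\varphi_j>0$ and $0\le\iota(q_j)\varphi_j<r_k$. So the continuous path $y$ stays on one of them.

In the interior of each of $I_1,\dots,I_p,I^+$, the path lies in the union of the bands $f_q+[0,2c_{k+1}]$. Distinct track values there differ by at least $3c_{k+1}$, so $y$ stays in one band.

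Continuity at the junctions shows that the successive prefixes extend each other. They form a word $q$ with $y_{\min I^+}=f_q(\min I^+)$, and this value identifies $q$. Rules 1–3 now give (i) and the claim about the schedule.

Finally, $\xi/\sqrt{\ell_{k+1}}$ is within $\eta_k$ of $q_j$ on all of $H_j$. Thus $S^i_I$ differs by at most $2\eta_k$ from the average in the definition of an alarm. This gives the inequalities in (ii) and (iii). ∎

**Proof of Lemma 3.3.** Write $p=p_k$ and $\ell=\ell_{k+1}\le1/(2p)$. Let $Z_j$ be the increment of $M^i/\sqrt\ell$ over $I_j$. Since $a_j\le2$, the complex exponential martingale is bounded, and

$$\mathbb E\big(e^{a_j/2}\cos Z_j\mid\mathcal F_{\min I_j}\big)=1 .$$

Set $R_I^i=\big|p^{-1}\sum_{j\le p}(e^{a_j/2}\cos Z_j-1)\big|+2\sqrt\ell$. The summands are orthogonal, so

$$\mathbb ER^i_I\le(e+\sqrt2)p^{-1/2}\le\eta_k^2/m .$$

The increment of $\xi^i/\sqrt\ell$ over $I_j$ differs from $Z_j$ by at most $\sqrt\ell$. Also $|e^{a_j/2}-e^{\alpha/2}|\le2|a_j-\alpha|$. Insert these bounds in $|S_I^i-e^{-\alpha/2}|\le|e^{\alpha/2}S_I^i-1|$. ∎

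**Proof of Theorem 3.1.** An extended control over $U$ is also one over $\mathcal P(U)$. So consider an extended control $\Lambda_t\in\mathcal P(\mathcal P(U))$. The coordinates $x^i$ stay positive, since $\log x^i$ has bounded drift and volatility. As $\frac12s^2\phi''(s)=-\chi(s)$ for $s>0$, Itô's formula gives

$$J=\frac m2+\mathbb E\int_0^1\!\!\int\Big(h_0(t,x_t,y_t,\nu)+\sum_i\chi(x_t^i)\,\nu(v^i)\big(1-\nu(v^i)\big)\Big)\Lambda_t(d\nu)\,dt .$$

The integrand is nonnegative, so Lemma 3.1 shows that all the infima equal $m/2$. An optimal extended control exists by Theorem 4.1, whose proof does not use Section 3.

Fix any optimizer. The integrand vanishes, so $v$ is constant under $\Lambda_t$-almost every $\nu$. Let $\mu_t\in\mathcal P(V)$ be the law of this constant, and put $\mu^i_t=\mu_t(\{e_i\})$. Then Lemma 3.3 applies, and $(\xi,y,\mu)$ follows $C_{[0,1]}$ a.s.

Call $[0,1]$ *active*. By repeated use of Lemma 3.2, each active interval receives a word, and we call its unsuspended children active. These words are measurable functions of $y$. Let $D$ be the random set of $t\in F$ for which every interval containing $t$ is active.

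*Step 1: $\mu^i_t=1/n$ a.e. on $D$.* For $t\in F$, let $I(k,t)$ be the interval of level $k$ containing $t$. Since $\sum\eta_k^2<\infty$, we have $R^i_{I(k,t)}\to0$ for a.e. $(t,\omega)$. At a Lebesgue point $t$ of $\mu^i$, with $I=I(k,t)$,

$$\frac1{p_k}\sum_{j\le p_k}|a_j-\mu_t^i|\le\frac4{|I|}\int_I|\mu_s^i-\mu^i_t|\,ds+\Big(\frac{|I_1|}{\ell_{k+1}}-1\Big)\longrightarrow0 .$$

Lemma 3.3 therefore gives $S^i_{I(k,t)}\to e^{-\mu^i_t/2}$ for a.e. $(t,\omega)\in F\times\Omega$.

Under normalized Lebesgue measure on $F$, the events $\{t\in I(k,t)^+\}$ are independent and have probability $1/2$. So almost every $t\in F$ belongs to infinitely many of them. If also $t\in D$, the corresponding words are not alarms. Lemma 3.2(iii) identifies the limit as $e^{-1/(2n)}$, which proves the claim.

*Step 2: alarms are rare.* Up to a null set, an active interval $I'$ is the disjoint union of three kinds of sets:

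- the set $D\cap I'$;
- the unsuspended gaps of active intervals $I\subset I'$;
- the sets $I^+$ for active intervals $I\subset I'$ whose word is an alarm.

Each such set $E$ satisfies $\int_E\mu^i_t\,dt=|E\cap F|/n$. This follows from Step 1, Lemma 3.2(i) and the choice of the schedule, respectively. Hence $\int_{I'}\mu^i_t\,dt=|I'\cap F|/n$.

If $I$ is active and of level $k$, its first $p_k$ children are active. Thus $a_j=1/n$ for all $j\le p_k$, and Lemma 3.3 gives $|S^i_I-e^{-1/(2n)}|\le R_I^i$. By Lemma 3.2(ii) and Markov's inequality,

$$\mathbb P(I\text{ is active and its word is an alarm})\le\mathbb P\big(\max_iR_I^i>\eta_k\big)\le\eta_k .$$

Every point of $F\setminus D$ lies in such an interval. Therefore $\mathbb E|D|\ge|F|-\sum_k\eta_k\ge1-\varepsilon$.

*Step 3: the rank.* On $D$, the $x$-block of $\Gamma_t$ is

$$\operatorname{diag}(x_t)\,\big(n^{-1}\mathrm{Id}_m-n^{-2}\mathbf 1\mathbf 1^\top\big)\operatorname{diag}(x_t),$$

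and the other entries vanish. The middle matrix has smallest eigenvalue $n^{-2}$, so the rank is $m=n-1$. ∎

**Proof of Lemma 4.1.** The hypothesis gives tightness of $\lambda$. Let $M$ be the martingale part of $X$. On an interval of length $s$, the increments of $\int\beta(\lambda)\,dt$ and $\operatorname{tr}\langle M\rangle$ are at most $Ls+\int_0^T\lambda_t(R_2\mathbf 1_{R_2>L})\,dt$. Hence these processes are tight. Continuous local martingales starting at zero are tight when their brackets are [11, VI.4.13], so $X$ is tight.

Along a convergent sequence, truncation shows that the time integrals of $\beta(\lambda)$, $\varsigma(\lambda)$ and $\lambda(\varsigma\varsigma^\top)$ converge jointly with the system. A limit of continuous local martingales, taken jointly with other continuous adapted processes, is a local martingale in the filtration of the limit [11, IX.1.17]. Apply this to $B$, $M$, and their products minus the prescribed brackets. The limit then has the required drift and brackets. ∎

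**Proof of Lemma 4.2.** Let $\epsilon$ be the expectation on the right-hand side. We may assume $0<\epsilon\le1$. For $\tau>0$ and a bounded scalar process $c$, define

$$r=\mathbb E\big(G_\tau(x-Y_t)\mid\mathcal G_t\big),\qquad r^c=\mathbb E\big(c_tG_\tau(x-Y_t)\mid\mathcal G_t\big),\qquad \mathcal I^c(t,\tau)=\mathbb E\int\frac{|\nabla r^c|^2}{(1+r)^3}\,dx .$$

Both $r$ and $r^c$ solve the heat equation $\partial_\tau=\frac12\Delta$. For fixed $\tau$, they and their spatial derivatives are bounded in $L^1\cap L^\infty$. This justifies the integrations by parts below.

*Step 1: an estimate at fixed time.* We claim that

$$\int_0^\infty\mathcal I^c(t,\tau)\,d\tau\le12\,\mathbb Ec_t^2. \tag{6.1}$$

We follow a convex function along the heat flow, a device used in [15]. Put $\nu=1+r$, $\varphi=2\nu-1/\nu$ and $\Psi(r,q)=q^2/\varphi$. Then $\nu\le\varphi\le2\nu$, $0<\varphi'\le3$ and $\varphi''=-2\nu^{-3}$. The Hessian of $\Psi$ in the direction $(\dot r,\dot q)$ is

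$$\frac2\varphi\Big(\dot q-\varphi'\frac{q\dot r}\varphi\Big)^2+\frac2{\nu^3}\Big(\frac{q\dot r}{\varphi}\Big)^2\ge\frac{\dot q^2}{6\nu^3},$$

by the Cauchy–Schwarz inequality. Hence $\partial_\tau\mathbb E\int\Psi(r,r^c)\,dx\le-\mathcal I^c/12$. Since $0\le\Psi(r,r^c)\le(r^c)^2/r\le r^{c^2}$, the claim follows.

*Step 2: evolution in time.* Let $e=\sigma\sigma^\top+\gamma\gamma^\top-I$. Apply Itô's formula and condition on $\mathcal G_t$, which removes the $dW$ integral. Summing over repeated indices,

$$dr=\big(\tfrac12\Delta r+\tfrac12\partial_i\partial_jr^{e_{ij}}-\partial_ir^{b_i}\big)\,dt-\partial_ir^{\sigma_{ik}}\,dB^k .$$

Let $\Phi(r)=r^2/(1+r)$, so that $0\le\Phi'\le1$ and $\Phi''=2(1+r)^{-3}$. Put $\mathcal E(t,\tau)=\mathbb E\int\Phi(r)\,dx\in[0,1]$. Then $\partial_\tau\mathcal E=-\mathcal I^1$. Itô's formula, integration by parts and Young's inequality give

$$\partial_t\mathcal E\le\tfrac12\partial_\tau\mathcal E+K\sum_c\mathcal I^c+K\tau^{-1/2}\,\mathbb E|b_t|,$$

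where $c$ runs over the entries of $e$ and $\sigma$. For the last term we used $\|\nabla G_\tau\|_{L^1}\le K\tau^{-1/2}$.

We have $\mathbb E\int_0^1(|e|^2+|\sigma|^2)\,dt\le K\sqrt\epsilon$. Integrating and using (6.1), we obtain, for $0<\tau<\tau_0\le1$,

$$\int_0^1\big(\mathcal E(t,\tau)-\mathcal E(t,\tau_0)\big)\,dt\le2\tau_0+K\sqrt\epsilon . \tag{6.2}$$

The integrand is nonnegative.

*Step 3: comparison with $G_t$.* Take $\tau_0=\epsilon^{1/6}$. We have $\mathbb E|Y_t-W_t|\le K\epsilon^{1/4}$, and $W_t$ is independent of $\mathcal G_t$. Thus $\mathbb E\|r(t,\tau_0)-G_{t+\tau_0}\|_{L^1}\le K\epsilon^{1/6}$. By Jensen's inequality,

$$\mathcal E(t,\tau_0)\le\int\Phi(G_t)\,dx+K\epsilon^{1/6}.$$

For $t\ge\eta$, the functions $G_t$ and $\nabla\Phi'(G_t)$ are bounded by $K_\eta$. Hence $\big|\mathbb E\int\Phi'(G_t)(r-G_t)\,dx\big|\le K_\eta(\epsilon^{1/4}+\sqrt\tau)$. Combine these bounds with (6.2) and the identity

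$$\Phi(r)-\Phi(G)-\Phi'(G)(r-G)=\frac{(r-G)^2}{(1+r)(1+G)^2}.$$

The denominator is at most $K_\eta$ where $r<G_t$, so

$$\int_\eta^1\mathbb E\int\big((G_t-r)^+\big)^2dx\,dt\le K_\eta(\epsilon^{1/6}+\sqrt\tau).$$

Now $\|r-G_t\|=\int(G_t-r)^+dx$. Apply Cauchy–Schwarz on a centred ball whose complement has $G_1$-measure at most $\eta$. Then let $\tau\to0$, using lower semicontinuity of total variation and Fatou's lemma. This gives

$$\int_0^1\mathbb E\|\rho_t-G_t\|\,dt\le2\eta+K_\eta\epsilon^{1/12}. \tag{6.3}$$

*Step 4: grid times.* Let $(k-1)/p<t<k/p$ and $s=k/p-t$. Given $\mathcal F_t$ and $B$, the variable $Y_{k/p}$ is Gaussian, with mean $Y_t+b_ts+\sigma_t(B_{k/p}-B_t)$ and covariance $s\gamma_t\gamma_t^\top$. The expected distance of this law from $N(Y_t,sI)$ is at most $K\,\mathbb E(|b_t|+|\sigma_t|+|\gamma_t-I|)$.

The law of $Y_t$ given $\mathcal G_{k/p}$ is $\rho_t$, and convolution contracts total variation. Hence

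$$\mathbb E\|\rho_{k/p}-G_{k/p}\|\le\mathbb E\|\rho_t-G_t\|+K\,\mathbb E(|b_t|+|\sigma_t|+|\gamma_t-I|).$$

Integrate in $t$ and use (6.3). Young's inequality and a change of $\eta$ finish the proof. ∎

**Proof of Proposition 4.1.** Let $\mathcal S$ be the set of laws of systems with the given initial point and occupation measure. It is compact by Lemma 4.1.

For each of the finitely many functions $f=\frac12\tanh\varsigma_{kl}$, put $Q_f(P)=\mathbb E^P\int_0^T\lambda_t(f)^2dt$. Define $Q_f^\Delta$ in the same way, with $\lambda_t(f)$ averaged over dyadic intervals of length $\Delta$. Each $Q_f^\Delta$ is continuous, and $Q_f=\sup_\Delta Q_f^\Delta$ is lower semicontinuous. By Baire's theorem, all the restrictions $Q_f|_{\mathcal S}$ are continuous at some $P\in\mathcal S$.

Let $(B,X,\lambda)$ have law $P$, and suppose that $\det\Gamma(\lambda_t)>0$ on a set of positive measure. Then there are $f$ and $c>0$ such that

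$$O=\{\pi:\Gamma(\pi)>cI,\ \operatorname{Var}_\pi f>c\}\quad\text{satisfies}\quad \varrho:=\mathbb E\int_0^T\mathbf 1_O(\lambda_t)\,dt>0 .$$

We shall contradict the continuity of $Q_f$ at $P$.

For $\theta\in(0,1)$, to be fixed in Step 3, define $\pi^{\pm1}=\big(1\pm\theta(f-\pi(f))\big)\pi$. These probability measures average to $\pi$, and $\pi^{\pm1}(f)=\pi(f)\pm\theta\operatorname{Var}_\pi f$.

*Step 1: approximation by coin tossing.* On $\{\pi:\pi(R_4)<\infty\}$, let $\mathsf d(\pi,\pi')$ be the bounded Lipschitz distance plus $|\pi(R_4)-\pi'(R_4)|$. This metric is separable, $\beta,\varsigma,\Gamma$ are continuous for it, and $O$ is open.

Choose finitely-valued adapted processes $\lambda^j$, constant on dyadic intervals of length $\Delta_j\downarrow0$, with $\mathbb E\int\mathsf d(\lambda^j_t,\lambda_t)\,dt\to0$. Then $R_4$ is uniformly integrable under the measures $\mathbb E\int\lambda^j_t\,dt$. The processes $X^j$ given by (4.1) converge to $X$ uniformly in probability.

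Consider one interval on which $\lambda^j$ has the value $\alpha$. Divide it into steps of dyadic length $\delta$. Take a Brownian motion $(\tilde B,\tilde W)$ and independent fair signs $\zeta_k$. Let $Y$ solve (4.1), driven by $(\tilde B,\tilde W)$, with $\alpha^{\zeta_k}$ on step $k$. Given the signs, $(\tilde B,Y)$ is Gaussian with independent increments. By the law of large numbers, its increment process converges in law to that of $(B,X^j)$ as $\delta\to0$. Choose couplings under which this convergence holds in probability.

On each successive interval, sample the new variables from this coupling, given $\alpha$ and the increments of $(B,X^j)$, using fresh randomness. Conditionally on the past at the left endpoint, the new variables are still a Brownian motion and independent fair signs.

Take $\delta=\delta_j$ small enough, and write $\alpha=\lambda^j$. We obtain systems $(\tilde B,Y,\alpha^\zeta)$ that converge in probability to $(B,X,\lambda)$ as $j\to\infty$. Every $\lambda^i$ with $i\le j$ is adapted to their filtration.

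*Step 2: correlating the coins.* Fix $i<j$, and put $\pi=\lambda^i$ and $\Delta=\Delta_i$. Call the dyadic intervals of length $\Delta$ *blocks*. Let

$$\Xi_k=\big(\tilde B|_{[0,k\delta]},\ (Y_{l\Delta},\pi_{l\Delta})_{l\Delta\le k\delta},\ Y_{k\delta}\big).$$

We build a primed process, starting from a copy of $\Xi_0$. At the start of each block, draw a fresh fair sign $s$ and keep it throughout the block. At step $k$, put $q_k=\mathbb E(s\mid\Xi_k')$ and proceed as follows.

- Draw $\alpha_k'$ from the conditional law of $\alpha_{k\delta}$ given $\Xi_k$, evaluated at $\Xi_k'$.
- Independently, draw a sign $\zeta_k'$ with conditional mean $(s-q_k)/2$.
- Run (4.1) for one step with $\lambda'=(\alpha'_k)^{\zeta'_k}$ and fresh Brownian increments.
- If a new block begins, draw its value $\pi'$ from the conditional law of $\pi_{(k+1)\delta}$ given the other components of $\Xi_{k+1}$.

Given $\Xi_k'$, the variables $s$ and $\alpha_k'$ are independent. Therefore

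$$\mathbb E(\zeta_k'\mid\Xi_k',\alpha_k')=0,\qquad\mathbb E(s\zeta_k'\mid\Xi_k',\alpha'_k)=\tfrac12(1-q_k^2). \tag{6.4}$$

By induction, $(\Xi_k',\alpha_k',\zeta_k')$ has the law of $(\Xi_k,\alpha_{k\delta},\zeta_k)$. In both constructions the later Brownian increments are independent of this triple. So the law $P^{ij}$ of $(B',Y',\lambda')$ has the same occupation measure as $(\tilde B,Y,\alpha^\zeta)$.

By Lemma 4.1 the family $(P^{ij})$ is tight. For each $i$, choose a limit point $P^i$ as $j\to\infty$. It belongs to $\mathcal S$. Below, $o(1)$ refers to $i\to\infty$, uniformly in $j>i$.

*Step 3: the state reveals little about $s$.* Put

$$\mathsf e(\alpha,\pi)=|\beta(\alpha)-\beta(\pi)|+|\varsigma(\alpha)-\varsigma(\pi)|^4+|\Gamma(\alpha)^{1/2}-\Gamma(\pi)^{1/2}|^4 .$$

On a block starting at $t_0$, condition on $\{\pi'\in O\}$ and apply Lemma 4.2 to

$$t\mapsto(\Delta\,\Gamma(\pi'))^{-1/2}\big(Y'_{t_0+t\Delta}-Y'_{t_0}-\beta(\pi')t\Delta-\varsigma(\pi')(B'_{t_0+t\Delta}-B'_{t_0})\big).$$

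The initial $\sigma$-field contains $s$. The integrand on the right-hand side of that lemma is at most $K_c\,\mathsf e(\lambda',\pi')$.

Let $k\delta$ be interior to the block, and let $\Xi^-$ be $\Xi_k'$ without its last component. The lemma compares the law of $Y'_{k\delta}$, given $(s,\Xi^-)$, with a Gaussian law depending only on $\Xi^-$. Let $d_k$ be their distance.

Since $s$ is independent of $\Xi^-$, we have $\mathbb E\big(\mathbf 1_O(\pi')\,s\,\psi(\Xi'_k)\big)\le2\,\mathbb E(\mathbf 1_O(\pi')d_k)$ whenever $|\psi|\le1$. Take $\psi=\operatorname{sign}q_k$, and note that $q_k=0$ at the start of a block. Summing over steps and blocks gives

$$\mathbb E\int_0^T\mathbf 1_O(\pi')|q|\,dt\le2\eta T+K_{\eta,c}\,\mathbb E\int_0^T\mathsf e(\lambda',\pi')\,dt. \tag{6.5}$$

By Step 2 and uniform integrability, the last expectation equals

$$\tfrac12\sum_\pm\mathbb E\int_0^T\mathsf e(\lambda_t^{\pm1},\lambda_t)\,dt+o(1).$$

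This sum tends to zero with $\theta$, by dominated convergence. Fix $\eta$, and then $\theta$, so that the right side of (6.5) is at most $\varrho/2+o(1)$.

*Step 4: $Q_f$ increases.* Let $L_t$ be the block average of $\lambda'_t(f)-\pi'_t(f)$. We have $\mathbb E\int\mathsf d(\alpha',\pi')\,dt=o(1)$. Since $O$ is open, $\mathbb E\int\mathbf 1_O(\pi')\,dt\ge\varrho-o(1)$. Thus (6.4) and (6.5) give

$$\mathbb E\int_0^TsL\,dt=\frac\theta2\,\mathbb E\int_0^T(1-q^2)\operatorname{Var}_{\pi'}f\,dt+o(1)\ge\frac{\theta c\varrho}4-o(1).$$

Also $\mathbb E\int\pi'(f)L\,dt=o(1)$ by (6.4), and $\mathbb E\int\pi'(f)^2dt=Q_f(P)+o(1)$. Expanding the square and applying Cauchy–Schwarz,

$$Q_f^\Delta(P^{ij})=\mathbb E\int_0^T(\pi'(f)+L)^2dt\ge Q_f(P)+\frac{(\theta c\varrho)^2}{16T}-o(1).$$

Since $Q_f^\Delta$ is continuous and $Q_f\ge Q_f^\Delta$, we conclude that $\liminf_iQ_f(P^i)>Q_f(P)$.

*Step 5: $P^i\to P$.* The triple $(B',(Y'_{l\Delta})_l,\pi')$ has the law of $(\tilde B,(Y_{l\Delta})_l,\lambda^i)$. By tightness, $Y'$ and $Y$ are uniformly close in probability to their linear interpolations on the block grid. Hence $(B',Y',\pi')$ converges in law to $P$ as $i\to\infty$, uniformly in $j>i$. The same holds with $\alpha'$ in place of $\pi'$.

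It remains to replace $\alpha'$ by $\lambda'$. The evolution within a block depends on the earlier history only through $\Xi'$ at the start of the block. That variable is a function of each $\Xi_k'$ in the block. So, by (6.4), for bounded continuous $\psi$ the block integrals of $(\lambda_t'-\alpha_t')(\psi(t,\cdot))$ are martingale differences. They are bounded by $2\Delta\|\psi\|_\infty$, so their sum is $O(\sqrt\Delta)$ in $L^2$.

Thus $P^{ij}\to P$ uniformly in $j>i$, and $P^i\to P$. Together with Step 4, this contradicts the choice of $P$. ∎

**Proof of Theorem 4.1.** For every extended control, Itô's formula and (H.2) show that $\log(1+|x_t|^2)-K\int_0^t\kappa_s^2\,ds$ is a local supermartingale. Stopping gives

$$\mathbb P\big(\sup_t|x_t|\ge R\big)\le\mathbb P\Big(\int_0^T\kappa_t^2\,dt\ge L\Big)+\frac{\log(1+|x_0|^2)+KL}{\log(1+R^2)}. \tag{6.6}$$

*Existence.* Regard an extended control as a system, with $\lambda_t$ the image of $\mu_t$ under $a\mapsto(b,\sigma,a)$. By (6.6) and (H.2), $\int\lambda_t(R_2^2)\,dt$ is bounded in probability, uniformly over controls. Lemma 4.1 gives a limit system for a subsequence of any minimizing sequence.

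Suppose that finite measures on a product of Polish spaces converge weakly and have a fixed first marginal. Then integrals converge for bounded functions that are measurable in the first variable and continuous in the second [10]. Apply this to the occupation measures and the function $1\wedge(|\beta-b|+|\varsigma-\sigma|)$. It shows that the limit is an extended control. Apply it also to $h\wedge L$ and $g\wedge L$, and let $L\to\infty$. This shows that the limit is optimal.

*Reduction of the rank.* Given an extended control, put

$$c_t=\exp\Big(-\int_0^t\kappa_s^4\,ds\Big),\qquad \Pi_t(x)=\frac{c_t\,x}{\sqrt{1+|x|^2}},\qquad X_t=\Pi_t(x_t).$$

Then $X$ is the state of an extended control with coefficients

$$\tilde b=\partial_t\Pi+D\Pi\,b+\tfrac12D^2\Pi:\sigma\sigma^\top,\qquad\tilde\sigma=D\Pi\,\sigma .$$

These satisfy $|\tilde b|+|\tilde\sigma|^4\le Kc_t\kappa_t^4$, whose time integral is at most $K$. Proposition 4.1 therefore gives a system $(B',X',\lambda')$ with the same occupation measure and singular $\Gamma(\lambda')$.

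Equality of occupation measures implies that, almost everywhere, $|X'_t|<c_t$ and $(\beta,\varsigma)=(\tilde b,\tilde\sigma)(t,B',\Pi_t^{-1}X'_t,a)$. Let $\mu'$ be the $A$-marginal of $\lambda'$. Until $|X'_t|$ first reaches $c_t$, Itô's formula shows that $x'_t=\Pi_t^{-1}(X'_t)$ satisfies Definition 2.1 with $\mu'$. Estimate (6.6) holds up to that time and excludes explosion. So the boundary is never reached.

The new matrix $\Gamma'_t$ is congruent to $\Gamma(\lambda'_t)$, and hence singular. The running costs agree. The laws of $(B,x_t)$ and $(B',x'_t)$ agree for a.e. $t$, and by continuity for every $t$. Hence the terminal costs agree too. ∎

**Proof of Corollary 4.1.** Theorem 4.1 gives an optimal extended control with $\Gamma=0$. Thus $N=0$, and $\sigma(t,x_t,\cdot)$ is $\mu_t$-a.s. constant. The corresponding set (4.2) is closed and convex, so it contains $(b,h)(t,x_t,\mu_t)$.

Measurable selection gives a progressive action $a_t$ with the same drift and volatility as $\mu_t$, and no greater running cost. This strict control is optimal. For $A=\mathcal P(U)$, the functions $b,\sigma,h$ are affine in the action, so (4.2) is convex. ∎
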